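\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,natbib,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{Weak convergence of nonparametric Bayes estimators\\ under Wasserstein loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic distribution of the Bayes estimator of an unknown law on $\R^d$ under squared 2-Wasserstein loss and a Dirichlet process prior. This estimator is the Wasserstein barycenter of the posterior. The posterior satisfies a Bernstein--von Mises theorem in every dimension, but its barycenter undergoes a phase transition in dimension four. For $d\le3$, it is efficient for smooth linear functionals if and only if the support of the true law satisfies a connectedness condition. For $d=4$, the Gaussian limit acquires a nonzero mean. For $d\ge5$, the rate drops to $n^{-2/d}$ and the limit is deterministic. In the last two cases the bias is a universal multiple of $-\Delta(p_0^{1-2/d})$, where $p_0$ is the true density. The proof identifies the exact asymptotics of the posterior risk by localizing the dual barycenter problem at the scale of individual observations.
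\end{abstract}

\section{Introduction}

Suppose that the unknown quantity in a Bayesian model is a probability law $P$ on $\R^d$, and that the loss is the squared 2-Wasserstein distance. The Bayes estimator is then
\begin{equation}\label{e:bayes}
\hat P_n\in\operatorname*{arg\,min}_{Q}\ \E\bigl[W_2^2(Q,P)\mid X_1,\dots,X_n\bigr],
\end{equation}
the Wasserstein barycenter \citep{AC} of the posterior. \citet{BFRT} proposed it as an alternative to the posterior mean that respects the geometry of the sample space. They proved that it is consistent and less dispersed than the posterior mean. \citet{RLM} derived its asymptotic distribution in regular parametric models, with the minimum taken over the model. If the loss is locally quadratic, the estimator inherits asymptotic normality and efficiency from the Bernstein--von Mises (BvM) theorem. They suggest that this passage from the posterior to the estimator may extend to nonparametric models, and leave the extension open.

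We answer this question for the Dirichlet process \citep{Fer}, the basic nonparametric prior. Its posterior satisfies the BvM theorem in every dimension \citep{Lo,GV}, so one might expect the parametric conclusion to persist. It does so in dimensions one to three, and it fails from dimension four on. The BvM theorem describes the posterior at scale $n^{-1/2}$ in a weak topology. The Wasserstein loss also sees the fluctuations of individual atoms, which displace mass over distances of order $n^{-1/d}$. A barycenter averages these displacements out, and thereby contracts the distribution by their variance $n^{-2/d}$. The two scales meet at $d=4$.

Our main contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We find the limit law of $\hat P_n$ in every dimension (Theorem~\ref{t:main}). For $d\ge4$ and smooth $f$,
\[
\int f\diff\hat P_n=\frac1n\sum_{i=1}^nf(X_i)-n^{-2/d}\,\frac{\beta_d}{2d}\int\Delta f\;p_0^{1-2/d}\diff x+o_{\mathbb P}(n^{-2/d}),
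\]
where $\beta_d\in(0,\infty)$ depends only on $d$. The true law may have unbounded support and a singular part, and its density need not be smooth or bounded below.
\item We obtain the first-order asymptotics of the posterior risk, including its distribution over locations and directions (Theorem~\ref{t:risk}).
\item For $d\le4$, we give a necessary and sufficient condition on the true law for $\hat P_n$ to be efficient (Corollary~\ref{c:iff}).
\end{enumerate}

For $d=1$, the barycenter is obtained by averaging posterior quantile functions, which \citet{HP} studied for the Dirichlet process. In higher dimensions, Wasserstein contraction rates of this posterior are known \citep{CDFM,PSY}, but we are not aware of a limit law for its barycenter. Our analysis draws on the theory of random matching. The functional $\int p_0^{1-2/d}$ and the method of sub- and superadditivity appear in \citet{BB}, \citet{DSS} and \citet{GT}. That method produces an upper and a lower constant, belonging to different boundary conditions. For recent results showing that the matching constants agree, see \citet{HW} and \citet{Xu}; the latter also works with exponential masses. These results concern transport between two given measures. In \eqref{e:bayes}, one marginal is itself optimized and must not depend on the posterior draw, and we give a separate argument for this problem. Matching constants are essential here, because the bias is obtained by differentiating the limiting risk with respect to the ground metric.

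\emph{Organization of the paper.} Section~\ref{s:frame} relates the Bayes estimator to the posterior mean for an arbitrary prior. Section~\ref{s:main} states the limit theorems, and Section~\ref{s:risk} the three results on the posterior risk from which they follow. Examples are given in Section~\ref{s:ex} and open questions in Section~\ref{s:disc}. Technical results and all proofs are in the appendices.

\emph{Notation.} We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $Pf=\int f\diff P$, and $(u)_A=|A|^{-1}\int_Au$. The symbol $\E$ denotes the full expectation, and $E$ the expectation given the data. Let $\mathcal C$ be the set of $C^2$ functions on $\R^d$ with bounded Hessian, and put $\kappa=\min\{1/2,2/d\}$. We write $a\lesssim b$ if $a/b$ is bounded by a constant. The statement $\liminf_{\mathbb P}\xi_n\ge c$ means that $\mathbb P(\xi_n<c')\to0$ for every $c'<c$, and $\limsup_{\mathbb P}$ is defined likewise.

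\section{Framework and preparatory results}\label{s:frame}

The data $X_1,\dots,X_n$ are i.i.d.\ from $P_0$, with empirical measure $\Pn$. Let $p_0$ be the density of the absolutely continuous part of $P_0$. For a random probability measure $\mu$ with $E\mu|x|^2<\infty$, set
\[
\V(\mu)=\inf_Q E\,W_2^2(Q,\mu),
\]
where $Q$ ranges over laws with finite second moment. The infimum is attained \citep{LL}. If $P$ is a draw from the posterior, then $R_n=\V(P)$ is the \emph{posterior risk} of $\hat P_n$, and $\bar P_n=EP$ is the posterior mean. Our results hold for every choice of minimizer, with outer probabilities if the choice is not measurable.

We extend $W_2^2$ homogeneously to pairs of measures of equal mass. Adding couplings gives $W_2^2(\sum\mu_j,\sum\nu_j)\le\sum W_2^2(\mu_j,\nu_j)$. Together with the triangle inequality, this yields
\begin{equation}\label{e:V}
\V\Bigl(\sum\pi_j\mu_j\Bigr)\le\sum\pi_j\V(\mu_j),\qquad
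\bigl|\V(\mu)^{1/2}-\V(\nu)^{1/2}\bigr|^2\le EW_2^2(\mu,\nu),
\end{equation}
for nonrandom weights $\pi_j$. Also $EW_2^2(\mu,\mu')\le4\V(\mu)$ if $\mu'$ is an independent copy of $\mu$.

\subsection{Bayes estimator and posterior mean}

Conditionally on the data and on all variables that generate the posterior draw $P$, let $(Z,Y)$ follow an optimal coupling of $\hat P_n$ and $P$, selected measurably \citep[Corollary~5.22]{Vil}. Given the data, $Z\sim\hat P_n$ is then independent of those variables, and $Y\sim\bar P_n$. For a bounded symmetric matrix field $A$, define
\[
c_A(z,y)=2\int_0^1(1-s)\bigl\langle y-z,\,A\bigl(z+s(y-z)\bigr)(y-z)\bigr\rangle\diff s,\qquad \Sigma_n(A)=E\,c_A(Z,Y).
\]
The functional $\Sigma_n$ is linear and positive, and $\Sigma_n(I)=R_n$. It records where and in which directions the posterior risk is incurred.

\begin{proposition}\label{p:id}
For any prior such that $\bar P_n$ has a finite second moment,
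\[
(\bar P_n-\hat P_n)f=\tfrac12\Sigma_n(\nabla^2f)\quad(f\in\mathcal C),\qquad
\sup_{f\in\mathcal C:\ \|\nabla^2f\|_{\mathrm{op}}\le1}\bigl|(\bar P_n-\hat P_n)f\bigr|=\tfrac12R_n .
\]
The supremum is attained at $f(x)=|x|^2/2$.
\end{proposition}

This is a direct consequence of the fixed-point property of barycenters \citep{ABCM}, which also underlies the dispersion comparison of \citet{BFRT}. A similar matrix-valued measure is used by \citet{FM} to study fluctuations of the matching cost. The proposition shows that, for any prior, $\hat P_n$ and $\bar P_n$ agree up to $o_{\mathbb P}(n^{-1/2})$ on $\mathcal C$ exactly when $\sqrt nR_n\to0$ in probability. The task is therefore to find the limits of $R_n$ and $\Sigma_n$.

\subsection{The Dirichlet process posterior}

From now on, the prior is $\mathrm{DP}(\alpha)$, where $\alpha$ is a finite nonzero measure with finite second moment. Let $w_1,\dots,w_n$ be independent standard exponential variables with sum $S$, and let
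$P^w=S^{-1}\sum_iw_i\delta_{X_i}$ be the Bayesian bootstrap \citep{Rub}. A posterior draw can be written as
\[
P=(1-\lambda_n)P^w+\lambda_nP^\alpha,
\]
with $\lambda_n\sim\mathrm{Beta}(\alpha(\R^d),n)$, $P^\alpha\sim\mathrm{DP}(\alpha)$ and $P^w$ independent \citep[Chapter~4]{GV}. If $P_0$ has a finite second moment, it follows that $EW_2^2(P,P^w)=O_{\mathbb P}(1/n)$. Writing $R_n^w=\V(P^w)$, we obtain from \eqref{e:V} and the form of the posterior mean that
\begin{equation}\label{e:bb}
R_n^{1/2}=(R_n^w)^{1/2}+O_{\mathbb P}(n^{-1/2}),\qquad \bar P_n-\Pn=\frac{\alpha-\alpha(\R^d)\Pn}{\alpha(\R^d)+n}.
\end{equation}

\section{Weak convergence of the Bayes estimator}\label{s:main}

\begin{assumption}\label{a:1}
We have $P_0|x|^q<\infty$ for some $q>4$. If $d\ge4$, then $p_0$ has a lower semicontinuous version.
\end{assumption}

The second requirement holds whenever $p_0$ is continuous almost everywhere. By H\"older's inequality, the first implies that $\int p_0^{1-2/d}<\infty$ for $d\ge4$.

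\begin{definition}
A set $F\subseteq\R^d$ is \emph{chain connected} if, for all $x,y\in F$ and $\varepsilon>0$, there are points $x=x_0,x_1,\dots,x_m=y$ in $F$ with $\sum_i|x_i-x_{i-1}|^2<\varepsilon$.
\end{definition}

Let $\beta_d$ be the constant defined in \eqref{e:beta} below. For $f\in\mathcal C$, put
\[
b(f)=0\quad(d\le3),\qquad b(f)=\frac{\beta_d}{2d}\int\Delta f\;p_0^{1-2/d}\diff x\quad(d\ge4).
\]

\begin{theorem}[Weak convergence]\label{t:main}
Let Assumption~\ref{a:1} hold. If $d\le4$, suppose also that $\supp P_0$ is chain connected. Then, for every $f\in\mathcal C$:
\begin{enumerate}[label=(\roman*)]
\item If $d\le3$, then $\sqrt n(\hat P_n-P_0)f\xrightarrow{D}\mathcal N(0,\Var_{P_0}f)$.
\item If $d=4$, then $\sqrt n(\hat P_n-P_0)f\xrightarrow{D}\mathcal N(-b(f),\Var_{P_0}f)$.
\item If $d\ge5$, then $n^{2/d}(\hat P_n-P_0)f\to-b(f)$ in probability.
\end{enumerate}
More precisely, let $\mathcal F\subset\mathcal C$ be such that $f(0)$, $\nabla f(0)$ and $\nabla^2f$ are uniformly bounded and the Hessians are equicontinuous. Then
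\begin{equation}\label{e:exp}
\sup_{f\in\mathcal F}\bigl|n^\kappa(\hat P_n-\Pn)f+b(f)\bigr|\to0\quad\text{in probability}.
\end{equation}
\end{theorem}

If $\mathcal F$ is also $P_0$-Donsker, then \eqref{e:exp} gives the corresponding limits in $\ell^\infty(\mathcal F)$. In the sense of distributions, the bias is $-n^{-2/d}(\beta_d/2d)\Delta(p_0^{1-2/d})$. Thus the Bayes estimator takes one step backwards in time along the fast diffusion equation $\partial_tp=\Delta(p^{1-2/d})$. The posterior standard deviation of $Pf$ is $O_{\mathbb P}(n^{-1/2})$ in every dimension. Hence, if $d\ge5$ and $b(f)\ne0$, the estimate $\hat P_nf$ lies outside the equal-tailed credible interval for $Pf$ of any fixed level, with probability tending to one.

\begin{theorem}[Posterior risk]\label{t:risk}
Let the assumptions of Theorem~\ref{t:main} hold. If $d\le3$, then $\sqrt nR_n\to0$ in probability. If $d\ge4$, then $0<\beta_d<\infty$ and, for every bounded continuous symmetric matrix field $H$,
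\[
n^{2/d}R_n\to\beta_d\int p_0^{1-2/d}\diff x,\qquad n^{2/d}\Sigma_n(H)\to\frac{\beta_d}{d}\int\tr H\;p_0^{1-2/d}\diff x
\]
in probability.
\end{theorem}

The condition on the support cannot be weakened.

\begin{corollary}[Efficiency]\label{c:iff}
Let $d\le4$ and let Assumption~\ref{a:1} hold. The efficient limit $\sqrt n(\hat P_n-P_0)f\xrightarrow{D}\mathcal N(0,\Var_{P_0}f)$ holds for all $f\in\mathcal C$ if and only if $\supp P_0$ is chain connected and, in case $d=4$, $P_0$ is singular.
\end{corollary}

\section{Localization of the posterior risk}\label{s:risk}

The constant $\beta_d$ comes from the dual barycenter problem on a cube with zero boundary values. Let $C$ be an open cube of side $L$, and let $\mathbf x=(x_i)$ be a finite family of points in $C$, carrying independent standard exponential weights $w=(w_i)$. Call a bounded measurable function $\psi(w,z)$, continuous in $z\in\R^d$, \emph{admissible} if
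\[
\psi(z)=0\quad(z\notin C),\qquad\psi(z)\le\dist(z,C^c)^2,\qquad E\psi(z)=0\quad\text{for all }z.
\]
Here and below the argument $w$ is suppressed. Put $\psi^c(y)=\inf_z\{|y-z|^2-\psi(z)\}$, so that
\begin{equation}\label{e:cb}
-L^2\le\psi^c(y)\le\dist(y,C^c)^2\le L^2 .
\end{equation}
Define $D(C,\mathbf x)=\sup_\psi\sum_iE[w_i\psi^c(x_i)]$, the supremum being over admissible $\psi$. For a general configuration, only its points in $C$ are used. The function $D$ is lower semicontinuous in the points, satisfies $0\le D\le L^2\#\mathbf x$, and is homogeneous of degree two under dilations. With $\Xi_\lambda$ a Poisson process of intensity $\lambda$, set
\begin{equation}\label{e:beta}
\beta(L)=L^{-d}\,\E D\bigl((0,L)^d,\Xi_1\bigr),\qquad\beta_d=\sup_{L>0}\beta(L).
\end{equation}

The lower bound holds for every ground metric and needs no regularity of $p_0$.

\begin{proposition}\label{p:low}
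Let $d\ge4$ and $P_0|x|^2<\infty$. For every bounded continuous field $A$ of positive definite matrices,
\[
\liminf\nolimits_{\mathbb P}\ n^{2/d}\Sigma_n(A)\ge\beta_d\int(\det A)^{1/d}p_0^{1-2/d}\diff x .
\]
\end{proposition}

The central step is to show that the boundary condition in the definition of $D$ costs nothing in the limit.

\begin{proposition}\label{p:up}
If $d\ge4$ and $P_0$ is uniform on $[0,1]^d$, then $\limsup_{\mathbb P}n^{2/d}R_n^w\le\beta_d$.
\end{proposition}

To prove this, we condition the optimal dual potential on the weights inside a cube. A martingale argument finds a scale at which the conditioned potentials grow sublinearly, so that they can be cut off near the boundary.

The last ingredient splits $P_0$ into components. It is the only step of the proof of Theorem~\ref{t:risk} that uses connectedness. Write $m_q(\mu)=\inf_a(\mu|x-a|^q)^{2/q}$.

\begin{proposition}\label{p:mix}
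Let $P_0|x|^q<\infty$ for some $q>4$, and let $\supp P_0$ be chain connected if $d\le4$. Suppose that $P_0=\sum_{j\le J}\pi_jP_j$ is a finite mixture with $\pi_j>0$, and generate the data together with component labels. Let $P_j^w$ be the Bayesian bootstrap of the observations with label $j$, or $P_j$ if there are none. Let $R_{n,j}=\V(P_j^w)$, computed given data and labels. Then
\[
(R_n^w)^{1/2}\le\Bigl(\sum_j\pi_jR_{n,j}\Bigr)^{1/2}+o_{\mathbb P}(n^{-\kappa/2}),\qquad
n^\kappa\,\E[\pi_jR_{n,j}]\lesssim\pi_j^{1-\kappa}m_q(P_j),
\]
where the implied constant depends only on $d$ and $q$.
\end{proposition}

\section{Examples}\label{s:ex}

\begin{example}[Gaussian data]
Let $P_0=\mathcal N_d(\mu,V)$ with $V$ nonsingular and $d\ge4$. Applying Theorem~\ref{t:main} to linear and quadratic functions gives
\[
\operatorname{Cov}(\hat P_n)=\operatorname{Cov}(\Pn)-n^{-2/d}\,\frac{2\pi\beta_d}{d}\Bigl(1-\frac2d\Bigr)^{-d/2}(\det V)^{1/d}\,I+o_{\mathbb P}(n^{-2/d}).
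\]
The shrinkage is isotropic even when $V$ is not. For standard normal data in $\R^4$, the centered and rescaled estimate of each variance converges to $\mathcal N(-2\pi\beta_4,2)$.
\end{example}

\begin{example}[Supports]
A set in which any two points are joined by a rectifiable curve is chain connected. A support consisting of two separated clusters is not, so $\hat P_n$ is then inefficient even on the real line. Ordinary connectedness is not enough in $\R^3$. By \citet{Ass}, there is an arc $\gamma$ in $\R^3$ with $|\gamma(s)-\gamma(t)|^2\asymp|s-t|$, and it is not chain connected.
\end{example}

\begin{example}[Other priors]
In the locally quadratic setting of \citet{RLM}, their convergence of the rescaled posterior risk gives $R_n=O_{\mathbb P}(1/n)$. By Proposition~\ref{p:id}, the unconstrained barycenter then agrees with the posterior mean up to $O_{\mathbb P}(1/n)$ on $\mathcal C$.

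Next consider a prior on a ball of $s$-H\"older densities on $[0,1]^d$, $d\ge3$, that are uniformly bounded below. When $P_0$ is drawn from the prior, $\E R_n$ is at most the minimax risk, which is $O(n^{-2(s+1)/(2s+d)})$ \citep{NB,MBNW}. So the two estimators agree up to $o_{\mathbb P}(n^{-1/2})$ if $s>d/2-2$. At $s=0$, this is again the threshold $d<4$.
\end{example}

\section{Discussion}\label{s:disc}

In nonparametric models, a BvM theorem does not determine the limit of a Bayes estimator. Under Wasserstein loss, one also needs the posterior risk, which can be dominated by fluctuations that the Gaussian limit does not see.

Several questions remain. We do not know the numerical value of $\beta_d$. Lower semicontinuity of $p_0$ is used only to obtain the sharp constant in the upper bound, and we expect that it can be removed. We have not identified the limit when $d\le4$ and the support is not chain connected, nor the exact rate when $d\ge5$ and $P_0$ is singular. Finally, Proposition~\ref{p:id} is specific to the quadratic cost, so the losses $W_p^p$ with $p\ne2$ require a different argument.

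\appendix
\section{Technical results}

\subsection{Wasserstein rates}

\begin{lemma}\label{l:rate}
Let $q>4$, and let the data be i.i.d.\ from $\mu$. With a constant depending only on $d$ and $q$,
\[
\E W_2^2(\Pn,\mu)+\E W_2^2(P^w,\mu)\lesssim m_q(\mu)\,n^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Write $e_n(\mu)=\E W_2^2(\Pn,\mu)$. Order the weights as $w_{(1)}>\dots>w_{(n)}>w_{(n+1)}=0$. Then $P^w$ is the mixture, with coefficients $k(w_{(k)}-w_{(k+1)})/S$, of the empirical measures of the $k$ observations with the largest weights. By R\'enyi's representation, each coefficient has mean $1/n$. Hence $\E W_2^2(P^w,\mu)\le n^{-1}\sum_{k\le n}e_k(\mu)$, and it suffices to bound $e_n(\mu)$.

For $d\neq4$, the bound is Theorem~1 of \citet{FG}. For $d=4$, that theorem has an extra logarithm, which we cannot afford, so we give a proof. Suppose first that $\mu$ is concentrated on $[0,1)^4$.

\emph{Step 1: a stopping rule.} Call a dyadic cube $C$ \emph{balanced} if $|C|/2\le\mu(C)\le2|C|$, and write $\ell_C$ for its side. Starting from the unit cube, subdivide a cube whenever its side exceeds $n^{-1/4}$ and all its 16 children are balanced. This gives a finite tree of balanced cubes, with inner cubes $T$ and leaves $C$. Call a leaf \emph{stopped} if its side exceeds $n^{-1/4}$. Put $\mu'=\sum_C\Pn(C)\mu(\cdot\mid C)$ and $W=W_2(\mu,\mu')$. In Steps 2 and 3 we show that $\E W^2\lesssim n^{-1/2}$.

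\emph{Step 2: a Poincar\'e inequality on the tree.} Let $(Z,Y)$ be an optimal coupling of $\mu$ and $\mu'$, and let $\psi,\phi$ be continuous Kantorovich potentials on the closed cube. Since $\phi\le-\psi$, we have $W^2\le(\mu-\mu')\psi$. Almost surely, for all $z'$,
\[
\psi(z')-\psi(Z)\le|z'-Y|^2-|Z-Y|^2\le2|Z-Y||z'-Z|+|z'-Z|^2 .
\]
On each leaf $C$, let $u=\mu(\psi\mid C)$, $\ell=\ell_C$, and let $g$ be the mean of $|Z-Y|$ given $Z\in C$. Then $W^2\le(\mu-\Pn)u$ and $\int g^2\le2W^2$. For $x,y$ in leaves whose union has diameter $\rho$,
\begin{equation}\label{e:inc}
u(y)-u(x)\le2g(x)\rho+\rho^2 .
\end{equation}
We claim that, for every inner cube $T$ and every $s>0$,
\begin{equation}\label{e:poinc}
\bigl(|u-(u)_T|\bigr)_T\lesssim\ell_T\,\bigl(g^2/s+s+\ell\bigr)_T .
\end{equation}
Let $x,y$ be independent and uniform on $T$. The left side is at most twice the mean of $(u(y)-u(x))_+$. If $s\ge\ell_T$, the claim follows from \eqref{e:inc} with $\rho\le2\ell_T$. Otherwise, divide the segment $[x,y]$ by points $x_j$ into $m=\lceil\ell_T/s\rceil$ equal steps, and apply \eqref{e:inc} to the steps at which the leaf changes. Each leaf is convex, so it is entered and left at most once. Therefore
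\[
(u(y)-u(x))_+\lesssim\sum_jg(x_j)^2+ms^2+\sum_{C\cap[x,y]\ne\emptyset}\ell_C^2 .
\]
Every point $(1-t)x+ty$ has density at most $16/|T|$. If the segment meets $C$, one of $\lceil\ell_T/\ell_C\rceil+1$ equally spaced points on it lies within $2\ell_C$ of $C$. This has probability $\lesssim(\ell_C/\ell_T)^3$. Since $\sum_{C\subset T}\ell_C^5\ell_T^{-3}=\ell_T(\ell)_T$, taking means proves \eqref{e:poinc}.

\emph{Step 3: summation.} Put $a_T=\sum_{T'}|\Pn(T')-\mu(T')|$, the sum being over the children of $T$. Then $\E a_T^2\lesssim\ell_T^4/n$. Telescoping the averages of $u$ along the tree and using \eqref{e:poinc}, we get, with an absolute constant $K_0$ and arbitrary $s_T>0$,
\[
W^2\le K_0\sum_Ta_T\ell_T^{-3}\int_T\bigl(g^2/s_T+s_T+\ell\bigr).
\]
Omit the terms with $a_T=0$ and choose $s_T=8K_0n^{1/4}a_T\ell_T^{-2}$. As $\sum_{T\ni x}n^{-1/4}/\ell_T\le2$, the terms containing $g^2$ sum to at most $\frac14\int g^2\le W^2/2$. The remaining terms give
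\[
\E W^2\lesssim n^{-3/4}\sum_T\frac{|T|}{\ell_T}+n^{-1/2}\int\sum_{T\ni x}\frac{\ell(x)}{\ell_T}\diff x\lesssim n^{-1/2}.
\]

\emph{Step 4: recursion.} Define $\mu''$ like $\mu'$, after replacing each stopped leaf by its children of positive mass. Moving mass only within stopped leaves gives
\[
\E W_2^2(\mu',\mu'')\lesssim\sum_C\ell_C^2(\mu(C)/n)^{1/2}\lesssim n^{-1/2}.
\]
Let $\gamma_N<\infty$ be the supremum of $\sqrt n\,e_n(\mu)$ over $n\le N$ and all $\mu$ on $[0,1)^4$. Conditioning on the cell counts and rescaling gives, for $n\le N$,
\[
\sqrt n\,\E W_2^2(\Pn,\mu'')\le4+\gamma_N\sum_{C'}\sqrt{\mu(C')|C'|},
\]
where $C'$ runs over the children of stopped leaves. Each stopped leaf $C$ is balanced and has an unbalanced child. The identity $2\sqrt{ab}=a+b-(\sqrt a-\sqrt b)^2$ therefore shows that its children contribute at most $\theta(\mu(C)+|C|)/2$, with an absolute constant $\theta<1$. So the last sum is at most $\theta$. The triangle inequality gives $\gamma_N^{1/2}\le(\theta\gamma_N)^{1/2}+O(1)$, and hence $\sup_N\gamma_N<\infty$.

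\emph{Step 5: unbounded support.} Translate and scale so that $\mu|x|^q\le1$. The dyadic shells of the cubes $[-2^j,2^j)^4$, $j\ge0$, have masses $\pi_j\lesssim2^{-jq}$. In each shell, match the smaller of the true and empirical masses using the compact case. Match the rest arbitrarily, using $|x-y|^2\le2|x|^2+2|y|^2$. The expected cost is $\lesssim\sum_j4^j(\pi_j/n)^{1/2}\lesssim n^{-1/2}$.
\end{proof}

\subsection{A law of large numbers for cubes}

\begin{lemma}\label{l:lln}
Let $G$ be an open cube, $A$ a positive definite matrix, $\Lambda_n=n^{1/d}A^{1/2}$ and $\lambda=p_0/\sqrt{\det A}$. Let $F\geq 0$ be a bounded measurable function of configurations in $(0,L)^d$. For each cube $C\subset\Lambda_nG$ of the grid of mesh $L$, let $F_C$ be its value at the points $\Lambda_nX_i\in C$, translated to $(0,L)^d$. Then
\[
\frac1n\sum_CF_C\to L^{-d}\sqrt{\det A}\int_G\E F(\Xi_{\lambda(x)})\diff x\quad\text{in probability}.
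\]
If $P_0$ is uniform on $G$, it suffices that $F(\mathbf x)\lesssim\#\mathbf x$.
\end{lemma}

\begin{proof}
By Lebesgue's differentiation theorem, for almost every $x$ the translated intensity measure in the cube containing $\Lambda_nx$ converges in total variation to $\lambda(x)$ times Lebesgue measure. The law of the configuration then converges in total variation to that of $\Xi_{\lambda(x)}$. Dominated convergence gives convergence of the mean. Changing one observation affects at most two cubes, so the variance is $O(1/n)$ by the Efron--Stein inequality. The last claim follows by truncation, since the counts have bounded second moments.
\end{proof}

\subsection{Duality and cut-off}

\begin{lemma}\label{l:dual}
Let $\nu$ be a probability measure on a closed cube $G$ of diameter $\rho$, depending measurably on $w$. There are measurable functions $\phi,\psi$ of $w$ and $z\in G$, Lipschitz in $z$ uniformly in $w$ and bounded by a multiple of $\rho^2$, such that
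\[
\phi(y)=\min_{z\in G}\{|y-z|^2-\psi(z)\},\qquad E\psi=0,\qquad E\nu\phi=\V(\nu).
\]
Moreover, $E\int|\nabla\phi|^2\diff\nu\le4\V(\nu)$, the integral being over the interior points at which $\phi$ is differentiable.
\end{lemma}

\begin{proof}
In this proof, $c$-transforms are taken over $G$. Projection onto $G$ shows that we may restrict to laws $Q$ on $G$. Let $\mathcal L$ be the compact convex set of $2\rho$-Lipschitz functions vanishing at the center of $G$. The measurable maps $w\mapsto\psi\in\mathcal L$ form a convex, weakly compact subset of $L^2$ in the variables $(w,z)$.

The functional $J(Q,\psi)=E[Q\psi+\nu\psi^c]$ is affine and continuous in $Q$. It is concave and norm continuous in $\psi$, because $L^2$ convergence and uniform convergence agree on $\mathcal L$. It is therefore weakly upper semicontinuous in $\psi$. By Kantorovich duality and separability of $\mathcal L$, we have $\sup_\psi J=EW_2^2(Q,\nu)$. The minimax theorem \citep{Sion} gives a saddle point $(Q^*,\psi^*)$, and
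\[
\V(\nu)=\min_zE\psi^*(z)+E\nu(\psi^*)^c .
\]
Set $\psi=\psi^*-E\psi^*$ and $\phi=\psi^c$. Then $\phi\ge(\psi^*)^c+\min_zE\psi^*(z)$, so $J(Q^*,\psi)=E\nu\phi\ge\V(\nu)$. Weak duality forces $Q^*\psi+\nu\phi=W_2^2(Q^*,\nu)$ almost surely. Along an optimal coupling $(Z,Y)$, the function $|\cdot-Z|^2-\psi(Z)$ thus touches $\phi$ from above at $Y$. Hence $\nabla\phi(Y)=2(Y-Z)$ at interior points of differentiability.
\end{proof}

Call $\phi$ \emph{semiconcave} if $\phi-|\cdot|^2$ is concave. This holds for $c$-transforms and is preserved by taking expectations. Jensen's inequality and the interior bound for convex functions \citep[Section~6.3]{EG}, applied to $\phi-|\cdot-x|^2$, give
\begin{equation}\label{e:semi}
\phi(x)\ge(\phi)_{B(x,r)}-r^2,\qquad|\phi(x)|\lesssim(|\phi|)_{B(x,r)}+r^2 .
\end{equation}
Given an open cube $C$ of side $L\geq 1$, put $r=L^{1/4}$ and cover $C$ by the grid of mesh $r$ anchored at its lowest corner. Call a configuration in $C$ \emph{regular} if each cell contains at most $3r^d$ points. A regular configuration has $\lesssim L^d$ points. For $0<\delta<1/4$, let
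\[
\chi_C(z)=\min\bigl\{1,\bigl(\dist(z,C^c)/(\delta L)-1\bigr)_+\bigr\}.
\]

\begin{lemma}\label{l:cut}
For every $\delta\in(0,1/4)$ there are $s_\delta>0$ and $L_\delta$ with the following property. Let $L\ge L_\delta$ and let $\mathbf x$ be regular in $C$. Let $\phi,\psi$ be bounded measurable functions of $w$ and $z\in\bar C$, continuous in $z$, with $\phi$ semiconcave and
\[
\phi(y)+\psi(z)\le|y-z|^2,\qquad E\psi=0,\qquad s^2:=L^{-2}E(\phi^2)_C\le s_\delta^2 .
\]
Then $\sum_i\chi_C(x_i)E[w_i\phi(x_i)]\le(1+\delta)D(C,\mathbf x)+\delta L^d$.
\end{lemma}

\begin{proof}
Implied constants may depend on $\delta$, and we write $\chi=\chi_C$. If $\chi(z)>0$, then \eqref{e:semi} with radius $\delta L/2$ gives $\psi(z)\le-\phi(z)\le H+\delta^2L^2/4$, where $H$ is a constant multiple of $(|\phi|)_C$. Put $\theta=(H-\delta^2L^2/2)_+$. Then $E\theta\le EH^2/(2\delta^2L^2)\lesssim s^2$. Define
\[
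\tilde\psi=(1+\delta)^{-1}\chi\,(\psi-\theta+E\theta).
\]
For $s\le1$ and large $L$, we have $\tilde\psi\le\frac34\delta^2L^2+E\theta\le(\delta L-r)^2$. Also $\tilde\psi$ vanishes within $\delta L$ of $C^c$. So $\tilde\psi$ is admissible, and $\tilde\psi^c\ge0$ within $r$ of $C^c$.

Let $d_i=\chi(x_i)\phi(x_i)-(1+\delta)\tilde\psi^c(x_i)$. It suffices to show that $E\sum w_id_i\le\delta L^d$. Points within $r$ of $C^c$ have $d_i\le0$, and we discard them. For $y\in C$ and all $z$,
\begin{align*}
(1+\delta)\bigl(|y-z|^2-\tilde\psi(z)\bigr)&\ge\delta|y-z|^2+\chi(z)\phi(y)-E\theta\\
&\ge\chi(y)\phi(y)-\frac{\phi(y)^2}{4\delta^3L^2}-E\theta,
\end{align*}
because $\chi$ is $1/(\delta L)$-Lipschitz. Hence $d_i\lesssim L^{-2}\phi(x_i)^2+s^2$.

Let $\mathcal G$ be the event that every cell has total weight at most $8r^d$. Chernoff's bound gives $P(\mathcal G^c)\lesssim L^de^{-r^d}$. On $\mathcal G$, \eqref{e:semi} yields
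\[
\sum_iw_i\phi(x_i)^2\lesssim\sum_iw_i\bigl((\phi^2)_{B(x_i,r)}+r^4\bigr)\lesssim\int_C\phi^2+L^{d+1}.
\]
So $\mathcal G$ contributes $\lesssim(s^2+L^{-1})L^d$. On $\mathcal G^c$, use $d_i\le|\phi(x_i)|+2L^2\lesssim\int_C|\phi|+L^2$. By H\"older's inequality, this event contributes at most a power of $L$ times $P(\mathcal G^c)^{1/4}$. Taking $s_\delta$ small and $L_\delta$ large completes the proof.
\end{proof}

\section{Proofs}

\subsection{Proof for Section~\ref{s:frame}}

\begin{proof}[Proof of Proposition~\ref{p:id}]
Let $m(Z)=E[Y\mid Z]$. Since $Z$ is independent of $P$, the law of $m(Z)$ is a competitor in \eqref{e:bayes}. Thus
\[
R_n\le E|Y-m(Z)|^2=R_n-E|Z-m(Z)|^2,
\]
so $E[Y\mid Z]=Z$. Take expectations in Taylor's formula
\[
f(Y)-f(Z)=\langle\nabla f(Z),Y-Z\rangle+\tfrac12c_{\nabla^2f}(Z,Y).
\]
The linear term vanishes, which gives the first identity. The second follows from $|c_A|\le c_I$ whenever $\|A\|_{\mathrm{op}}\le1$.
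\end{proof}

\subsection{Proofs for Section~\ref{s:risk}}

\begin{proof}[Proof of Proposition~\ref{p:low}]
We first show that $\beta(L)\to\beta_d$. Let $\psi_j$ be admissible for disjoint subcubes $C_j$ of $C$. Then $\psi=\sum\psi_j$ is admissible for $C$. If $y\in C_j$ and $z\in C_k$ with $k\ne j$, then $|y-z|\ge\dist(y,C_j^c)+\dist(z,C_k^c)$. With \eqref{e:cb}, this gives $\psi^c\ge\psi_j^c$ on $C_j$. Likewise $\psi^c\ge0$ outside the subcubes. Hence $D$ is superadditive, and $\beta(L')\ge(\lfloor L'/L\rfloor L/L')^d\beta(L)$. The claim follows.

Take finitely many disjoint open cubes $G_j$ and positive definite matrices $A_j$ with $A_j\le A$ on $G_j$. Put $\Lambda_j=n^{1/d}A_j^{1/2}$. For each grid cube $C\subset\Lambda_jG_j$ of side $L$, call $\Lambda_j^{-1}C$ a tile. Choose an admissible $\psi_C$ for the points $\Lambda_jX_i\in C$, with value within $1/n$ of $D(C,\Lambda_jX)$. On this tile, set
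\[
\Psi(z)=n^{-2/d}\psi_C(\Lambda_jz),\qquad\Phi(y)=n^{-2/d}\psi_C^c(\Lambda_jy),
\]
and let both functions vanish outside the tiles. We claim that
\begin{equation}\label{e:feas}
\Phi(y)+\Psi(z)\le c_A(z,y)\quad\text{for all }y,z.
\end{equation}
If $y$ and $z$ lie in one tile, this follows from $c_A(z,y)\ge\langle y-z,A_j(y-z)\rangle$. Otherwise, let $s_1$ and $s_2$ be the fractions of the segment $[z,y]$ lying in the tile of $z$ and in the tile of $y$. A fraction is zero if there is no such tile. Let $A_j$ and $A_k$ be the corresponding matrices. Admissibility and \eqref{e:cb} give
\[
\Psi(z)\le s_1^2\langle y-z,A_j(y-z)\rangle,\qquad\Phi(y)\le s_2^2\langle y-z,A_k(y-z)\rangle .
\]
The weight $2(1-s)$ has integral at least $s_1^2$ over $[0,s_1]$, and integral $s_2^2$ over $[1-s_2,1]$. This proves \eqref{e:feas}.

Since $Z$ is independent of $w$, we have $E\Psi(Z)=0$. Moreover $|\Phi|\le L^2n^{-2/d}$, and the expected total variation distance between $P$ and $n^{-1}\sum w_i\delta_{X_i}$ tends to zero. Thus \eqref{e:feas} gives
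\[
n^{2/d}\Sigma_n(A)\ge n^{2/d}E\,P\Phi\ge\frac1n\sum_j\sum_CD(C,\Lambda_jX)-o(1).
\]
By scaling, $\E D((0,L)^d,\Xi_\lambda)=L^d\lambda^{1-2/d}\beta(\lambda^{1/d}L)$ for $\lambda>0$. Apply Lemma~\ref{l:lln} to truncations of $D$, and let the truncation level increase. With $\lambda_j=p_0/\sqrt{\det A_j}$, we obtain
\[
\liminf\nolimits_{\mathbb P}\ n^{2/d}\Sigma_n(A)\ge\sum_j(\det A_j)^{1/d}\int_{G_j\cap\{p_0>0\}}p_0^{1-2/d}\,\beta(\lambda_j^{1/d}L)\diff x .
\]
Let $L\to\infty$, using Fatou's lemma. Finally, let the cubes $G_j$ become small and exhaust $\R^d$, with $A_j$ approximating $A$ from below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:up}]
Rescale so that the points $x_i=n^{1/d}X_i$ are uniform on $\Omega=[0,n^{1/d}]^d$. The claim becomes $\limsup_{\mathbb P}\V(P^w)\le\beta_d$. Let $U$ be the uniform law on $\Omega'=[-1,n^{1/d}+1]^d$, and let $m_i$ be the number of points within distance $2$ of $x_i$. By Lemma~\ref{l:rate} and Markov's inequality, the event
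\[
\mathcal E_K=\Bigl\{EW_2^2(P^w,U)\le K,\ \ \sum_im_i^2\le Kn\Bigr\}
\]
has probability $1-O(1/K)$, uniformly in $n$. Fix $K$, $\varepsilon\in(0,1)$ and data in $\mathcal E_K$. Implied constants depend only on $d$, $K$ and $\varepsilon$.

\emph{Step 1: a potential with bounded energy.} Let $\nu=(1-\tau)P^w+\tau U$, where
\[
\tau=1-\frac{S}{(1+\varepsilon)n}\quad\text{if }|S-n|\le\varepsilon n/2,
\]
and $\tau=1$ otherwise. The second case has exponentially small probability. In the first case, $\varepsilon/4\le\tau\le2\varepsilon$. Hence $\V(\nu)\le K$ and
\begin{equation}\label{e:reg}
\V(P^w)^{1/2}\le\V(\nu)^{1/2}+(2\varepsilon K)^{1/2}+o(1).
\end{equation}
Take $\phi,\psi$ from Lemma~\ref{l:dual} on $\Omega'$. By adding a centered random constant to $\phi$ and subtracting it from $\psi$, we may assume that $U\phi$ does not depend on $w$. Put $\bar\phi=E\phi$. From $\phi\le-\psi$ and $\nu\ge\varepsilon U/4$, we get
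\begin{equation}\label{e:energy}
\bar\phi\le0,\qquad E\int_{\Omega'}|\nabla\phi|^2\lesssim n .
\end{equation}
Outside the exceptional event, $(1+\varepsilon)n\nu=\sum w_i\delta_{x_i}+((1+\varepsilon)n-S)U$. As $|\phi|\lesssim n^{2/d}$, it follows that
\begin{equation}\label{e:value}
(1+\varepsilon)n\V(\nu)=\sum_i\bigl(\bar\phi(x_i)+c_i\bigr)+\varepsilon nU\bar\phi+o(1),\qquad c_i=E[(w_i-1)\phi(x_i)].
\end{equation}

\emph{Step 2: small sets of points contribute little.} Let $A\subset\Omega'$ have volume $v$. The Sobolev--Poincar\'e inequality on a cube is scale invariant, and gives
\[
|(u)_A-Uu|\lesssim v^{1/d-1/2}\|\nabla u\|_{L^2(\Omega')}.
\]
Regard $u\mapsto(u)_A-Uu$ as an element of the Hilbert space dual to $H^1(\Omega')/\R$. The variables $w_i-1$ are orthonormal, and $U\phi$ is nonrandom. For sets $A_i\subset\Omega'$ of volume $v$ and real numbers $b_i$, the Cauchy--Schwarz inequality and \eqref{e:energy} therefore give
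\begin{equation}\label{e:cov}
\Bigl|\sum_ib_iE\bigl[(w_i-1)(\phi)_{A_i}\bigr]\Bigr|\lesssim v^{1/d-1/2}\Bigl(n\sum_ib_i^2\Bigr)^{1/2}.
\end{equation}
Let $B_i=B(x_i,1)$. By \eqref{e:semi} and Poincar\'e's inequality, $|\phi(x_i)-(\phi)_{B_i}|\lesssim1+\int_{B_i}|\nabla\phi|$. For a set $\mathcal I$ of indices, apply \eqref{e:cov} with $b_i=\operatorname{sign}(c_i)1_{\mathcal I}(i)$. Since $\int(\sum_{\mathcal I}1_{B_i})^2\lesssim\sum_{\mathcal I}m_i\le(Kn\,\#\mathcal I)^{1/2}$, we obtain
\begin{equation}\label{e:ui}
\sum_{i\in\mathcal I}|c_i|\lesssim(n\,\#\mathcal I)^{1/2}+\int\sum_{i\in\mathcal I}1_{B_i}\,(E|\nabla\phi|^2)^{1/2}\lesssim n\,(\#\mathcal I/n)^{1/4}.
\end{equation}
The left side of \eqref{e:value} is nonnegative and $\bar\phi\le0$. So \eqref{e:ui} also shows that
\begin{equation}\label{e:L1}
\int_{\Omega'}|\bar\phi|\lesssim n .
\end{equation}

\emph{Step 3: choice of a scale.} Let $M\ge2$ be an integer, and consider the nested grids of mesh $M^k$, $0\le k\le M$. For a grid cube $C$, let $\mathcal F_C=\sigma(w_i:x_i\in C)$. Conditional expectations given $\mathcal F_C$ are defined by integrating out the other weights. For $x\in\Omega$ in the cube $C$ of generation $k$, put
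\[
V_k(x)=E[\nabla\phi(x)\mid\mathcal F_C]-E\nabla\phi(x).
\]
For almost every $x$, this is a martingale in $k$. By \eqref{e:energy} and orthogonality of the increments, some $k\in\{1,\dots,M\}$ satisfies
\begin{equation}\label{e:pig}
E\int_\Omega|V_k-V_{k-1}|^2\lesssim n/M .
\end{equation}
Fix this $k$ and put $L=M^k$. From now on, $C$ runs over the cubes of side $L$ contained in $\Omega$. Define
\[
a_C=\bigl(E[\phi\mid\mathcal F_C]-\bar\phi\bigr)_C,\qquad\phi_C=E[\phi\mid\mathcal F_C]-a_C,\qquad\psi_C=E[\psi\mid\mathcal F_C]+a_C .
\]
Then $\phi_C$ is semiconcave, $\phi_C(y)+\psi_C(z)\le|y-z|^2$ and $E\psi_C=0$. The function $g_C=\phi_C-\bar\phi$ has average zero on $C$, and its gradient is $V_k$.

\emph{Step 4: the potentials $\phi_C$ are small on most cubes.} Let $e_j$ be the orthonormal cosine basis on the unit cube, with Neumann eigenvalues $\omega_j$. For $g\in H^1$ and $\eta>0$, the modes with $\omega_j>1/\eta$ contribute at most $\eta\int|\nabla g|^2$ to $\int g^2$. For the finitely many others, $|\int ge_j|\lesssim\int|g|$, and $\int ge_j=\omega_j^{-1}\int\langle\nabla g,\nabla e_j\rangle$ if $\omega_j>0$. After rescaling to $C$, we obtain
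\begin{align}
L^{-2}(\bar\phi^2)_C&\le\eta\,(|\nabla\bar\phi|^2)_C+K_\eta L^{-2}(|\bar\phi|)_C^2,\label{e:eh1}\\
L^{-2}\int_Cg_C^2&\le\eta\int_C|V_k|^2+\frac1{|C|}\sum_j\Bigl(\int_C\langle h_j,V_k\rangle\Bigr)^2.\label{e:eh2}
\end{align}
Here the $h_j$ are nonrandom vector fields, whose number and supremum norms depend only on $\eta$ and $d$. The symbol $K_\eta$ denotes constants that may also depend on $\eta$.

The restrictions of $V_{k-1}$ to the $M^d$ subcubes of $C$ are independent and centered. Hence
\[
\frac1{|C|}E\Bigl(\int_C\langle h_j,V_k\rangle\Bigr)^2\le2\|h_j\|_\infty^2\Bigl(E\int_C|V_k-V_{k-1}|^2+M^{-d}E\int_C|V_{k-1}|^2\Bigr).
\]
Put $s_C=L^{-1}(E(\phi_C^2)_C)^{1/2}$. Combining the last display with \eqref{e:energy} and \eqref{e:L1}--\eqref{e:eh2}, and using $L\ge M$, we find
\begin{equation}\label{e:sub}
\sum_C|C|s_C\lesssim n\bigl\{(\eta+K_\eta/M)^{1/2}+K_\eta/M\bigr\}.
\end{equation}

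\emph{Step 5: cut-off.} Fix $\delta\in(0,1/4)$. Choose $\eta$ small and then $M$ large, so that the following hold for each of the finitely many possible values of $L$.
\begin{enumerate}[label=(\alph*)]
\item The left side of \eqref{e:sub} is at most $\delta s_\delta n$.
\item We have $L\ge L_\delta$ and $L^{1-d/2}\le\delta$.
\item The expected number of points of $\Xi_1$ in $(0,L)^d$, restricted to the event that the configuration is not regular, is less than $\delta L^d$.
\end{enumerate}
Condition (c) can be met because that event has probability $\lesssim L^d\exp(-L^{d/4})$.

Call $C$ \emph{good} if its configuration is regular and $s_C\le s_\delta$. Put $\chi_i=\chi_C(x_i)$ if $x_i$ lies in a good cube $C$, and $\chi_i=0$ otherwise. Let $\mathcal I=\{i:\chi_i<1\}$. By (a), regular cubes that are not good contain $\lesssim\delta n$ points. By (c) and Lemma~\ref{l:lln}, irregular cubes and the boundary layers $\{\chi_C<1\}$ contain $\lesssim\delta n$ points with probability tending to one. Only $o_{\mathbb P}(n)$ points lie outside all cubes. Thus $\#\mathcal I\lesssim\delta n$, outside an event of vanishing probability.

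For $x_i\in C$, we have
\[
\bar\phi(x_i)+c_i=E[w_i\phi(x_i)]=E[w_i\phi_C(x_i)]+E\bigl[(w_i-1)(\phi)_C\bigr].
\]
By \eqref{e:cov} and (b), the last terms, weighted by $\chi_i$, sum to $O(\delta n)$. Now use $\bar\phi\le0$, \eqref{e:value}, \eqref{e:ui} and Lemma~\ref{l:cut}:
\begin{align*}
(1+\varepsilon)n\V(\nu)&\le\sum_i\chi_i\bigl(\bar\phi(x_i)+c_i\bigr)+\sum_{i\in\mathcal I}|c_i|+o(1)\\
&\le(1+\delta)\sum_CD(C,\mathbf x)+O(\delta^{1/4}n).
\end{align*}
By Lemma~\ref{l:lln}, $n^{-1}\sum_CD(C,\mathbf x)\to\beta(L)\le\beta_d$ in probability, simultaneously for the finitely many values of $L$. So on $\mathcal E_K$ we have
\[
\V(\nu)\le(1+\delta)\beta_d+O(\delta^{1/4})+o_{\mathbb P}(1).
\]
Insert this in \eqref{e:reg}, and let $\delta\to0$, then $\varepsilon\to0$, and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mix}]
Let $n_j$ be the number of observations with label $j$. Lemma~\ref{l:rate} and the bound $\E(n_j+1)^{-1}\le(n\pi_j)^{-1}$ give
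\begin{equation}\label{e:comp}
\E R_{n,j}\le\E W_2^2(P_j^w,P_j)\lesssim m_q(P_j)(n\pi_j)^{-\kappa}.
\end{equation}
This is the second assertion. Put $\tilde P=\sum\pi_jP_j^w$. By \eqref{e:V}, the first assertion follows once we show that $\E W_2^2(P^w,\tilde P)=o(n^{-\kappa})$.

\emph{Step 1: moving a small mass.} For probability measures $\mu,\nu$ with bounded densities with respect to $P_0$, define
\[
\sigma(\mu,\nu)=\inf_{t>0}W_2^2(tP_0+\mu,\,tP_0+\nu).
\]
The expression under the infimum is nonincreasing in $t$. The function $\sigma$ is jointly convex and bounded by $W_2^2$. It also satisfies the triangle inequality. Indeed, if $\nu\le cP_0$, then
\begin{align*}
(t+t'+c)P_0+\mu&=(tP_0+\mu)+(t'P_0+\nu)+(cP_0-\nu),\\
(t+t'+c)P_0+\mu'&=(tP_0+\nu)+(t'P_0+\mu')+(cP_0-\nu),
\end{align*}
and we may couple the summands separately.

Suppose that $\supp P_0$ is chain connected, and write $P_{x,r}=P_0(\cdot\mid B(x,r))$. Along any chain from $x$ to $y$ in the support,
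\[
\sigma(P_{x,r},P_{y,r})\le\sum_i(|x_i-x_{i-1}|+2r)^2 .
\]
So $\sigma(P_{x,r},P_{y,r})\to0$ as $r\to0$. Approximate $\mu$ and $\nu$ in $W_2$ by finitely supported measures on $\supp P_0$, and replace each atom $x$ by $P_{x,r}$. Convexity and the triangle inequality then show that $\sigma(\mu,\nu)=0$.

Fix $\tau\in(0,1)$. For $v\in\R^J$ with $\sum v_j=0$ and $|v_j|\le\tau\pi_j$, put
\[
\Gamma(v)=W_2^2\Bigl(\tau P_0+\sum_jv_jP_j,\ \tau P_0\Bigr).
\]
Write $\sum v_jP_j=\sum_{j,k}t_{jk}(P_j-P_k)$, with $t_{jk}\ge0$ and $\sum_jt_{jk}=(v_k)_-$. Transporting these pieces directly gives $\Gamma(v)\lesssim|v|$. For any fixed $t$ and all small $v$, the measure $\tau P_0$ dominates $\sum t_{jk}(tP_0+P_k)$. In that case
\[
\Gamma(v)\le\sum_{j,k}t_{jk}W_2^2(tP_0+P_j,\,tP_0+P_k).
\]
Under chain connectedness, $\sigma(P_j,P_k)=0$, and hence $\Gamma(v)=o(|v|)$.

\emph{Step 2: the random mixture weights.} Write $P^w=\sum(\pi_j+v_j)P_j^w$, where $\pi_j+v_j$ is the total normalized weight of label $j$. Then $\E v_j^2\le2/n$. The event that $|v_j|>\tau\pi_j$ for some $j$ has probability $O(1/n)$. It contributes $O(1/n)$, because given weights and labels the mean of $W_2^2(P^w,\tilde P)$ is at most $4\max_jP_j|x|^2$.

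On the complementary event, leave the common part $(1-\tau)\tilde P$ in place. In the remaining parts, replace each $P_j^w$ by $P_j$ and use the triangle inequality. This gives
\[
W_2^2(P^w,\tilde P)\le9\tau\sum_j\pi_jW_2^2(P_j^w,P_j)+3\Gamma(v).
\]
By Step 1, the mean of the last term is $O(n^{-1/2})$ in general, and $o(n^{-1/2})$ under chain connectedness. Under our assumptions it is therefore $o(n^{-\kappa})$. Now use \eqref{e:comp} and let $\tau\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{s:main}}

\begin{proof}[Proof of Theorem~\ref{t:risk}]
\emph{The constant.} Let $d\ge4$ and let $P_0$ be uniform on $[0,1]^d$. Lemma~\ref{l:rate} and \eqref{e:bb} show that $n^{2/d}R_n=O_{\mathbb P}(1)$. So Proposition~\ref{p:low} gives $\beta_d<\infty$.

Let $\rho_i$ be the distance from $X_i$ to its nearest neighbor, and let $w'$ be an independent copy of $w$, with sum $S'$. Any excess mass at $X_i$ must travel at least $\rho_i$. Thus
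\[
4R_n^w\ge EW_2^2(P^w,P^{w'})\ge E\Bigl(\frac{w_1}S-\frac{w'_1}{S'}\Bigr)_+\sum_i\rho_i^2=\frac{1+o(1)}{2n}\sum_i\rho_i^2 .
\]
For small $c>0$, we have $\mathbb P(\rho_1<cn^{-1/d})\le1/4$. So, with probability at least $1/2$, at least half of the $\rho_i$ are at least $cn^{-1/d}$. Proposition~\ref{p:up} now gives $\beta_d>0$.

\emph{Upper bounds.} We apply Proposition~\ref{p:mix}. Its bound $\pi_j^{1-\kappa}m_q(P_j)$ is $\lesssim\pi_j^{1-\kappa}\ell^2$ for a component concentrated on a cube of side $\ell$. For any component, $\pi_jP_j\le P_0$, so the bound is at most
\begin{equation}\label{e:rest}
\pi_j^{1-\kappa-2/q}\,(P_0|x|^q)^{2/q}.
\end{equation}
This tends to zero with $\pi_j$, since $q>4$.

Let $d\le3$. Partition $[-a,a)^d$ into cubes of side $\ell$, and take as components the restrictions of $P_0$ to these cubes and to the complement. The cubes contribute $\lesssim\sum\pi_j^{1/2}\ell^2\le(2a)^{d/2}\ell^{2-d/2}$. Let $\ell\to0$ and then $a\to\infty$. By Markov's inequality and \eqref{e:bb}, we obtain $\sqrt nR_n\to0$ in probability.

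Let $d\ge4$ and $\varepsilon>0$. By lower semicontinuity, there is a step function $\sum a_j1_{C_j}\le p_0$ on finitely many disjoint cubes that misses at most $\varepsilon$ of the mass of $p_0$. The singular part of $P_0$, up to mass $\varepsilon$, is concentrated on finitely many disjoint cubes $C_k'$ of total volume at most $\varepsilon$. We use three kinds of components.
\begin{enumerate}[label=(\alph*)]
\item The uniform laws on the $C_j$, with $\pi_j=a_j|C_j|$. By Proposition~\ref{p:up} and scaling, the $\limsup_{\mathbb P}$ of their contribution to $n^{2/d}\sum\pi_jR_{n,j}$ is at most
\[
\beta_d\sum_j\pi_j^{1-2/d}|C_j|^{2/d}=\beta_d\sum_ja_j^{1-2/d}|C_j|\le\beta_d\int p_0^{1-2/d}.
\]
\item The restrictions of the singular part to the $C_k'$. By H\"older's inequality, their expected contribution is $\lesssim\sum_k\pi_k^{1-2/d}|C_k'|^{2/d}\le\varepsilon^{2/d}$.
\item The remainder, of mass at most $2\varepsilon$, which is controlled by \eqref{e:rest}.
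\end{enumerate}
Letting $\varepsilon\to0$ and using Markov's inequality and \eqref{e:bb}, we obtain
\[
\limsup\nolimits_{\mathbb P}\ n^{2/d}R_n\le\beta_d\int p_0^{1-2/d}.
\]
Proposition~\ref{p:low} with $A=I$ gives the matching lower bound.

\emph{The limit of $\Sigma_n$.} For small $|t|$, apply Proposition~\ref{p:low} to $A=I+tH$. We have $\Sigma_n(A)=R_n+t\Sigma_n(H)$, and $\det(I+tH)^{1/d}=1+t\tr H/d+O(t^2)$ uniformly on $\R^d$. Subtracting the limit of $n^{2/d}R_n$ gives
\[
\liminf\nolimits_{\mathbb P}\ t\,n^{2/d}\Sigma_n(H)\ge t\,\frac{\beta_d}d\int\tr H\;p_0^{1-2/d}-O(t^2).
\]
Divide by $|t|$ and let $t\to0$ from both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:bb}, we have $\sup_{\mathcal F}|(\bar P_n-\Pn)f|=O_{\mathbb P}(1/n)$. For $d\le3$, \eqref{e:exp} follows from Proposition~\ref{p:id} and Theorem~\ref{t:risk}. For $d\ge4$, these results give \eqref{e:exp} for finite $\mathcal F$.

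For general $\mathcal F$, take a compactly supported continuous function $\zeta$ with $0\le\zeta\le1$ such that $\int(1-\zeta)p_0^{1-2/d}$ is small. By positivity of $\Sigma_n$,
\[
\sup_{f\in\mathcal F}\bigl|\Sigma_n((1-\zeta)\nabla^2f)\bigr|\lesssim\Sigma_n((1-\zeta)I),
\]
and Theorem~\ref{t:risk} controls the right side. The fields $\zeta\nabla^2f$ are totally bounded in the supremum norm by the Arzel\`a--Ascoli theorem. Since $|\Sigma_n(H)|\le R_n\sup_x\|H(x)\|_{\mathrm{op}}$, a finite approximation proves \eqref{e:exp}.

Every $f\in\mathcal C$ grows at most quadratically, so $P_0f^2<\infty$. Statements (i)--(iii) now follow from the central limit theorem for $\Pn f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iff}]
If $\supp P_0$ is chain connected, the claim follows from Theorem~\ref{t:main}, because $b(|\cdot|^2)=\beta_4\int\sqrt{p_0}$ when $d=4$.

Otherwise, there are points $x_0,y_0$ in the support for which the infimum of $\sum|x_i-x_{i-1}|^2$ over connecting chains is positive. On the support, let $g(x)$ be the minimum of $1$ and this infimum for chains from $x_0$ to $x$. Then $|g(x)-g(y)|\le|x-y|^2$. So $g$ is continuous and nonconstant on the support, and $\Var_{P_0}g>0$. With $w'$ an independent copy of $w$, Jensen's inequality gives
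\[
4R_n^w\ge EW_2^2(P^w,P^{w'})\ge E|P^wg-P^{w'}g|\ge E|P^wg-\Pn g| .
\]
By Lindeberg's theorem, for almost every data sequence,
\[
\sqrt n(P^wg-\Pn g)=\frac nS\,n^{-1/2}\sum_i(w_i-1)\bigl(g(X_i)-\Pn g\bigr)\xrightarrow{D}\mathcal N(0,\Var_{P_0}g).
\]
Hence $\liminf_{\mathbb P}\sqrt nR_n\ge c$ for some $c>0$. For $f(x)=|x|^2$, Proposition~\ref{p:id} and \eqref{e:bb} give
\[
\sqrt n(\hat P_n-P_0)f\le\sqrt n(\Pn-P_0)f-c+o_{\mathbb P}(1).
\]
This excludes the efficient limit.
\end{proof}

\end{document}
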